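# Causal discovery in the presence of unrestricted self-masking: generic recovery for categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

A value is often missing because of what it would have been. Such self-masking is usually handled by excluding some variables from the causes of missingness, or by assuming a functional form. We show that with enough categorical variables, neither is needed generically. Let $n$ variables have at most $k$ categories each, and let every missingness indicator depend freely on all of them, its own included. Suppose that the indicators are independent given the variables. Then, for every positive joint distribution and almost every such mechanism, the observed data determine the joint distribution once $n$ reaches a threshold. The threshold is $k\log k+k\log\log k+O(k)$, and six binary variables suffice.

The result extends to a hidden cause of missingness with a known number of states. It also extends to a known DAG among the indicators in which each has fewer than $d$ parents and at least two non-neighbours. For fixed $d$ and a fixed number of hidden states, the worst-case threshold is asymptotic to $dk\log k$. Under faithfulness, the Markov equivalence class can then be estimated consistently. The exceptional null set of mechanisms is not empty, and we give no computational guarantee. The proof reduces identifiability to a searching game with lies.

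## 1 Introduction

Patients in severe pain skip the pain questionnaire. Whether they skip it may also depend on their mood, mobility and sleep, each of which can be missing for similar reasons. In a missingness graph, this gives an edge from every variable to every missingness indicator. An analyst can rarely say with confidence which of these edges are absent.

Tu et al. (2018) extended the PC algorithm to data that are missing not at random. Their analysis treats the indicators as leaves of the graph and excludes self-masking, that is, an edge from a variable to its own indicator. They leave open the case of a self-masking indicator with further causes, and suggest restricting the form of the mechanism. Later positive results restrict either this form or the set of causes.

This paper treats the case in which no variable is excluded as a cause and each indicator has a free probability table. With $n$ variables of $k$ categories and leaf indicators, the model has $(n+1)k^n-1$ parameters. There are $(k+1)^n$ possible incomplete records, which is far more when $n$ is large. The count alone proves nothing: Proposition 2 gives models with a similar surplus that are not identified for any $n$. We determine when the surplus can be used. Our contributions are as follows.

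- *We identify obstructions to recovery (Section 3).* Recovery fails with too few variables, when one indicator is a parent of all the others, and at certain special mechanisms.
- *We prove recovery without excluding any variable as a cause of missingness (Section 4).* With enough categorical variables, and under Assumptions 1–3, it holds for every positive distribution and almost every mechanism. The word "every" matters, because the distributions that have conditional independence (CI) relations form a null set. The number of variables needed is sharp to first order, and to second order for leaf indicators without a hidden cause.
- *We treat binary variables and sparse graphs (Section 5).* For leaf indicators without a hidden cause, six binary variables suffice. In a larger system, it is enough that every possibly self-masking variable belongs to a group of six that generically affect all six of their indicators.

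## 2 Related work

**Causal discovery with missing values.** Strobl et al. (2018) use test-wise deletion, while Gain and Shpitser (2018) and Tu et al. (2018) correct the CI tests. Qiao et al. (2024) allow self-masking in additive noise models when a variable is the only cause of its indicator.

**Identification under self-masking.** Causal models of nonresponse go back at least to Fay (1986), and we use the graphs of Mohan et al. (2013). Nabi et al. (2020) prove that the full law is identified at all positive parameters exactly when there is no self-masking edge and no colluder $V_j\to R_i\leftarrow R_j$. Our graphs contain every self-masking edge, and a colluder for every edge between indicators. There is no conflict, since we exclude a null set.

Known positive results use instruments or shadow variables (Ma et al., 2003; D'Haultfœuille, 2010; Li et al., 2023), rank conditions for colluders (Tikka and Karvanen, 2024), or no self-masking given latent variables (Xie et al., 2026). All of them omit some edges from variables to indicators. We know of no earlier identification theorem with all these edges present and free tables.

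**Mixtures, tensors and codes.** Our observed law is a mixture with at least $k^n$ components when all variables have $k$ categories. This exceeds the rank of every flattening of the observed table, so the Kruskal-type arguments of Allman et al. (2009) do not apply. We borrow three ideas from the theory of secant varieties:

- codes certify the independence of tangent spaces (Catalisano et al., 2002; Draisma, 2008);
- this independence can be proved one factor at a time (Abo et al., 2009);
- a second-order condition on tangent spaces gives generic uniqueness (Chiantini and Ottaviani, 2012).

In our problem each component is confined to its own set of records, which leads to a different coding problem. It is a variant of coding with feedback, or Ulam's game (Berlekamp, 1968; Spencer, 1992). We prove the versions that we need.

## 3 Self-masking with multiple causes: the model and its limits

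**Missingness graph.** The substantive variables are $V=(V_1,\dots,V_n)$, where $V_i$ has between $2$ and $k$ categories. Their law is $P$. The indicator $R_i$ equals $1$ when $V_i$ is missing. For $r\in\{0,1\}^n$, the *record* $v^r$ is $v$ with a star in every position where $r_i=1$. We observe independent copies of $V^R$, whose law is $Q$.

We also allow a hidden variable $U$ with $M$ states, arbitrarily associated with $V$. Taking $M=1$ removes it. A *state* is a pair $z=(v,u)$, and $p_z$ is its probability. Every $V_i$, and $U$, is a parent of every indicator. The edges among the indicators form a DAG $H$, with parent sets $\mathrm{pa}(i)$. Thus

$$\Pr(R=r\mid z)=\pi_{\theta_z}(r)=\prod_{i=1}^n\theta_{z,i}(r_{\mathrm{pa}(i)})^{r_i}\bigl(1-\theta_{z,i}(r_{\mathrm{pa}(i)})\bigr)^{1-r_i}.$$

Each state has its own table $\theta_z\in[0,1]^D$, where $D=\sum_i2^{|\mathrm{pa}(i)|}$. "Almost every mechanism" refers to Lebesgue measure on $\theta=(\theta_z)_z$. We call the case where $H$ is empty and $M=1$ the *leaf model*.

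For a function $w$ on $\{0,1\}^n$, let $E_zw$ be the function on records that equals $w(r)$ at $v^r$ and zero elsewhere. The map $E_z$ is linear and injective, and

$$Q=\Phi(p,\theta):=\sum_z p_z\,E_z\pi_{\theta_z}.\tag{1}$$

For $o\in\mathbb R^n$, let $t(o)$ be the function $r\mapsto\prod_i o_i^{r_i}$. In the leaf model we also use the odds $o_{v,i}=\theta_{v,i}/(1-\theta_{v,i})$ and the complete-case probabilities $q_v=Q(v)$. In these coordinates,

$$Q=\sum_v q_v\,E_vt(o_v),\qquad p_v=q_v\prod_i(1+o_{v,i}).\tag{2}$$

**Assumptions for dealing with self-masking.**

**Assumption 1 (Positivity).** The true $p$ is positive, and the true table entries lie in $(0,1)$.

**Assumption 2 (Known dependence among indicators).** The graph $H$ and the number $M$ are known, and each node of $H$ has at most $d-1$ parents.

**Assumption 3 (No hub).** Each node of $H$ is non-adjacent to at least two other nodes.

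The leaf model satisfies the last two assumptions with $d=1$ whenever $n\ge3$.

A *competitor* is any $(p',\theta')$ for the same $H$ and $M$. It need not be generic or positive. We write $P'$ and $Q'$ for its laws. We say that $P$ is *recoverable* if $Q'=Q$ implies $P'=P$. It is *stably recoverable* if there is a constant $L$, depending on the true parameters, such that

$$\|P'-P\|\le L\,\|Q'-Q\|\quad\text{for all competitors.}$$

Throughout, $c=1+1/k$, so that $1/(k+1)<\log c<1/k$.

**Effect of having too few variables.**

**Proposition 1.** *Let every variable have $k$ categories, and let Assumption 1 hold.*

*(a) Suppose that the first $d$ nodes in a topological order of $H$ are pairwise adjacent. If $c^{\,n-d}<k^d$, then $P$ is not recoverable at any parameter. This includes all $n\le dk\log k$.*

*(b) In the leaf model, if $c^n<n+1$, then $P$ is not recoverable on a set of parameters of positive measure.*

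*Proof.* (a) Let $K$ be the set of these $d$ nodes. Multiply $\Pr(V=v,U=1,R=r)$ by $1+\lambda_v$ whenever $r_K=(1,\dots,1)$. The law of $R_K$ given a state is unrestricted, and the other tables are unchanged. So for small $\lambda$ the result still has the form (1).

The change in $Q$ is linear in $\lambda\in\mathbb R^{k^n}$ and is supported on $(k+1)^{n-d}<k^n$ records. Hence some small $\lambda\ne0$ leaves $Q$, and therefore the total mass, unchanged. It changes $P(v)$ wherever $\lambda_v\neq0$.

(b) By homogeneity we may drop the normalization and let $(q,o)$ range over all positive vectors. Suppose that $P$ is recoverable almost everywhere. For $\lambda\in(0,\infty)^n$, put $(\lambda o)_{v,i}=\lambda_io_{v,i}$. By Fubini's theorem, almost every $(q,o)$ has the property that $P$ is recoverable at $(q,\lambda o)$ for almost every $\lambda$.

Take such a point, and let a positive $(q',o')$ give the same $Q$. Then $q'=q$. Scaling by $\lambda$ multiplies the mass of a record by the product of the $\lambda_i$ over its stars. So $(q,\lambda o)$ and $(q,\lambda o')$ also have equal images, and (2) gives

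$$\prod_i(1+\lambda_io_{v,i})=\prod_i(1+\lambda_io'_{v,i})\quad\text{for almost every }\lambda.$$

Hence $o'=o$, so almost every point is alone in its fibre. But (2) is a polynomial map from dimension $(n+1)k^n$ to the smaller dimension $(k+1)^n$. By the constant rank theorem, its fibres have positive dimension on a nonempty open set. This is a contradiction. ∎

**Failures that more variables do not remove.**

**Proposition 2.** *Let Assumption 1 hold.*

*(a) If $R_1$ is a parent of all other indicators, then for every $p$ and almost every mechanism, $P$ is not recoverable.*

*(b) In the leaf model, $P$ is not recoverable if the tables of $R_2,\dots,R_n$ do not depend on $V_1$.*

*Proof.* Let $v$ and $\tilde v$ differ only in the first coordinate.

(a) For all $r$ with $r_1=1$, exchange the probabilities of $(v,1,r)$ and $(\tilde v,1,r)$. This preserves $Q$. It stays in the model, because every other table has separate rows for $r_1=1$. It changes $P(v)$ unless $p_{(v,1)}\theta_{(v,1),1}=p_{(\tilde v,1)}\theta_{(\tilde v,1),1}$.

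(b) In (2), add $\epsilon/q_v$ to $o_{v,1}$ and subtract $\epsilon/q_{\tilde v}$ from $o_{\tilde v,1}$, for small $\epsilon>0$. This preserves $Q$ and changes $p_v$. ∎

Thus some condition like Assumption 3 is needed, and recovery cannot hold for every mechanism.

## 4 Proposed method: recovery from all missingness patterns

### 4.1 Overview

**Theorem 3.** *For all $k\ge2$ and $d,M\ge1$ there is a least integer $n^*=n^*(k,d,M)$ with the following property. If $n\ge n^*$ and Assumptions 2 and 3 hold, then for every positive $p$ and almost every mechanism, $P$ is stably recoverable. In the leaf model, $\theta$ is stably recoverable too. Moreover:*

1. *$n^*\le Ck(d\log k+\log M)$ for an absolute constant $C$;*
2. *$n^*=dk\log k+O(k\log\log k)$ as $k\to\infty$, for fixed $d$ and $M$;*
3. *$n^*(k,1,1)=k\log k+k\log\log k+O(k)$;*
4. *$4\le n^*(2,1,1)\le6$.*

The theorem justifies the following procedure.

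> **Algorithm 1: PC with unrestricted self-masking**
>
> 1. *Tabulating the records.* Compute the empirical law $\hat Q$ of the $N$ incomplete records.
> 2. *Recovering the distribution.* Minimize $\|\Phi(p',\theta')-\hat Q\|$ over all competitors. Let $\hat P$ be the resulting law of $V$.
> 3. *Recovering the graph.* Run PC. Declare $X$ independent of $Y$ given $S$ when $|\hat P(x,y,s)\hat P(s)-\hat P(x,s)\hat P(y,s)|\le N^{-1/4}$ for all $x,y,s$.

**Corollary 4.** *If $P$ is stably recoverable, then $\|\hat P-P\|=O_P(N^{-1/2})$. If $P$ is also Markov and faithful to a DAG, Algorithm 1 returns its Markov equivalence class with probability tending to one.*

*Proof.* The fitted observed law is within $2\|\hat Q-Q\|=O_P(N^{-1/2})$ of $Q$, which gives the first claim. All the finitely many CI decisions are then correct with probability tending to one. PC is correct given correct decisions (Spirtes et al., 2000). ∎

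We prove Theorem 3 in four steps. We solve a game (Section 4.2) and turn its solution into a rank condition (Section 4.3). We then deduce uniqueness for generic $p$ (Section 4.4) and pass to every $p$ (Section 4.5). The bound of six is proved in Section 5.

### 4.2 A hiding game with errors

A sender knows the state $z=(v,u)$. For $i=1,\dots,n$ she chooses an intended bit $\sigma_i(z;r_1,\dots,r_{i-1})$, which says whether to hide $v_i$. An adversary then sets the realized bit $r_i$. We count an *error* when the two bits differ. A receiver sees only the record $v^r$ and must name $z$. The pattern of stars must therefore encode the values that it hides.

Let $\mathcal B_z(e)$ be the set of records that can arise from $z$ with at most $e$ errors. A strategy is *winning* if the sets $\mathcal B_z(d)$ are pairwise disjoint and all their records have fewer than $n-2d$ stars. A strategy for $k$ categories restricts to smaller alphabets, so here every alphabet is $\{0,\dots,k-1\}$.

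**Lemma 5.** *Let $\beta=\sum_{j\le d}\binom nj$. A winning strategy exists if*

$$c^n\ge2(n+1)Mk^d\beta^2.\tag{3}$$

*This holds whenever $n\ge Ck(d\log k+\log M)$, for an absolute constant $C$.*

*Proof.* We use Haxell's (2001) theorem: if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class.

Put $s=\lfloor(n+1)/(k+1)\rfloor$. This value maximizes $\binom ns k^{-s}$, so $\binom nsk^{-s}\ge c^n/(n+1)$. The class of $z$ consists of the $\binom ns$ fixed intended patterns with $s$ stars. Join two vertices in different classes if they can produce a common record with at most $d$ errors each.

A vertex produces $\beta$ records. Each record is compatible with at most $Mk^{s+d}$ states, and with at most $\beta$ intended patterns for each state. So the degree is at most $Mk^{s+d}\beta^2$. By (3), Haxell's theorem applies and gives disjoint sets $\mathcal B_z(d)$.

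Since $\beta\ge2^{\min(d,n)}$, (3) forces $d\le n$ and $(3/2)^n\ge8^d$. Hence $n>5d$, and $s+d\le(n+1)/3+d<n-2d$. The strategy is winning.

For the last claim, put $x=n/d$ and use $\beta\le(ex)^d$. The logarithm of the right side of (3) is at most $\log M+d(\log k+3\log x+4)$. This is below $n/(k+1)$ when $C$ is large. ∎

This strategy ignores the errors as they occur. The sharp bound comes from reacting to them. We first show how to store a message in a pattern.

**Lemma 6.** *Suppose that $b/k$ exceeds a constant depending only on $d$, and let $m\le c^b/2$. One can assign to each pair $(x,\mu)\in\{0,\dots,k-1\}^b\times\{1,\dots,m\}$ a record $x^r$, with more than $2d$ and at most $2b/k$ stars, so that different pairs receive different records.*

*Proof.* Let $W=\sum_{2d<s\le2b/k}\binom bsk^{-s}$. Then $W/c^b$ is the probability that a $\mathrm{Bin}(b,1/(k+1))$ variable lies in this range. By Chebyshev's inequality, $W\ge c^b/2$.

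Let each pair $(x,\mu)$ send weight $k^{-|r|}/W$ to each allowed $x^r$, where $|r|$ counts the stars. Every pair sends total weight $1$. Every allowed record receives $m/W\le1$. Hall's condition follows, so the required matching exists. ∎

**Lemma 7.** *Fix $d$ and $M$. There is a constant $C'$ such that, for large $k$, a winning strategy exists whenever $n\ge dk\log k+C'k\log\log k$. For $d=1$, it exists whenever $n\ge k\log k+k\log\log k+C'k$.*

*Proof.* Implicit constants depend on $d$ and $M$. By Lemma 5 we may assume that $n=O(k\log k)$.

*Layout.* Split the coordinates into consecutive blocks $B_0,B_1,\dots,B_d$. Each of $B_1,\dots,B_d$ consists of $d$ *pointer strips* of length $k$ and one *storage strip* of length $b$, chosen below. These $d$ blocks form the *tail*, of length $\ell=d(dk+b)$.

Let $x_0,\dots,x_{\ell-1}$ be the values in the tail. If $d=1$, their *checksum* is their sum modulo $\kappa=k$. If $d>1$, take a prime $\kappa\in[\ell,2\ell]$ and use the $d$ sums $\sum_j j^ax_j \bmod\kappa$, for $0\le a<d$. The checksum takes at most $\kappa^d$ values. Together with the other tail entries, it determines any $d$ or fewer entries in known positions. For $d>1$ this follows from the Vandermonde determinant.

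*Strategy.* Block $B_0$ is *active*. In it the sender uses Lemma 6 to store $u$ and the checksum. For $j\ge1$, block $B_j$ is active if $B_{j-1}$ was active and contained an error. Otherwise it is *idle*, and she intends no stars in it.

An active $B_j$ tells the receiver how to restore the intended record of $B_{j-1}$ from the realized one:

- a wrongly hidden entry is described by its value and its rank among the realized stars of that block;
- a wrongly shown entry is described by the remainder and quotient of its position modulo $k$.

A block has at most $2n/k+2d$ realized stars. So each error, including its type, is described by one symbol in $\{0,\dots,k-1\}$ and one symbol from a set of size $\lceil C''\log k\rceil$, for a constant $C''$.

If $B_{j-1}$ had $e$ errors, the sender transmits the first symbols by hiding the corresponding position in each of the first $e$ pointer strips. She stores the list of second symbols in the storage strip, by Lemma 6. There are $O((\log k)^d)$ such lists, so we can take $b=dk\log\log k+O(k)$.

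*Decoding.* An active block shows more than $d$ stars, and an idle block shows at most $d$. The receiver therefore knows the active blocks, say $B_0,\dots,B_h$. Block $B_h$ has no error. If $h<d$, this is because $B_{h+1}$ is idle. If $h=d$, the earlier blocks have used all $d$ errors.

Working backwards, he restores the intended record of every active block. This gives him $u$, the checksum, and all values in $B_0$ and in the active storage strips. He still lacks one pointer entry for each error in an active block, and one entry for each error in an idle block. These are at most $d$ tail entries in known positions, so the checksum supplies them.

*Size.* There are $O(\log k)$ stars in total, which is below $n-2d$ for large $k$. Block $B_0$ is long enough once $n-\ell\ge(k+1)\log(2M\kappa^d)$. For $d=1$ we have $\kappa=k$ and $\ell=k\log\log k+O(k)$. In general, $\kappa$ and $\ell$ are $O(k\log\log k)$. Both bounds follow. ∎

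### 4.3 From the game to a rank condition

Let $\mathcal P_e$ be the span of the monomials $\prod_{i\in S}r_i$ with $|S|\le e$. We set $\mathcal P_{-1}=0$ and $\mathcal B_z(-1)=\emptyset$. Below, *generic* means outside the zero set of a nonzero polynomial. Vectors that depend polynomially on a parameter are generically independent if they are independent at one value.

**Lemma 8.** *Take any finite set of states, each with a label $v$, a strategy and a radius $e_z\ge-1$. Labels may repeat. If the sets $\mathcal B_z(e_z)$ are pairwise disjoint, then for generic $(o_z)_z$ the subspaces $E_z\bigl(t(o_z)\mathcal P_{e_z}\bigr)$ are linearly independent.*

*Proof.* Let $T_e(o)$ be the span of the derivatives $\partial^St(o)$ over sets $S$ with $|S|\le e$. These derivatives form a basis of it. When $o$ has no zero coordinate, $T_e(o)=t(o)\mathcal P_e$. We prove the claim for the spaces $T_{e_z}(o_z)$ by induction on $n$, discarding states of radius $-1$. For $n=0$ there is one record, so at most one state remains.

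Write $o=(o_1,\bar o)$, and let $\delta_0,\delta_1$ be the point masses for the first bit. Then

$$T_e(o)=(\delta_0+o_1\delta_1)\otimes T_e(\bar o)\;\oplus\;\delta_1\otimes T_{e-1}(\bar o).$$

Since $T_{e-1}\subseteq T_e$, for $o_1\ne0$ this also equals

$$(o_1^{-1}\delta_0+\delta_1)\otimes T_e(\bar o)\;\oplus\;\delta_0\otimes T_{e-1}(\bar o).$$

Let $\sigma$ be the first intended bit of $z$. Send $o_{z,1}$ to $0$ if $\sigma=0$, and to $\infty$ if $\sigma=1$. Then a basis of $T_{e_z}(o_z)$ converges to a basis of

$$\delta_\sigma\otimes T_{e_z}(\bar o_z)\;\oplus\;\delta_{1-\sigma}\otimes T_{e_z-1}(\bar o_z).$$

Under $E_z$, each of the two pieces is supported on records with one fixed first symbol. Fix such a symbol. The states that contribute to it, with their remaining strategies and radii, form an instance of the lemma on $n-1$ coordinates. Its record sets are disjoint, because they are the continuations of the original ones.

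By induction, the pieces for this symbol are independent for generic $(\bar o_z)_z$. A generic choice serves all symbols at once. Pieces for different symbols have disjoint supports, so the limiting spaces are independent. Independence is an open condition, so it also holds at some finite $(o_z)_z$, and hence generically. ∎

Write $x_z=E_z\pi_{\theta_z}$. Let $\mathcal T(\theta)$ be the span of all the $x_z$ and their first derivatives. For positive $p$, this is the image of the differential of $\Phi$, with $p$ not normalized. It does not depend on $p$. Call an interior $\theta$ *rigid* if:

- **(R1)** the vectors $x_z$ and $\partial_\alpha x_z$, over all states $z$ and all $D$ coordinates $\alpha$ of $\theta_z$, are linearly independent;
- **(R2)** for every $z$ and every nonzero $\xi\in\mathbb R^D$, there is $\eta\in\mathbb R^D$ with $\partial_\xi\partial_\eta x_z\notin\mathcal T(\theta)$.

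Both conditions say that certain matrices with polynomial entries have full column rank. For (R2), take exterior products with the basis in (R1). So the rigid set is open, and it is generic if it is nonempty.

**Lemma 9.** *Suppose that a winning strategy exists, that each node of $H$ has at most $d-1$ parents, and that no node is adjacent to all others. Then generic $\theta$ is rigid.*

*Proof.* First consider one interior table $\theta$ and its law $\pi$. Number the nodes topologically and put $\varepsilon_i=r_i-\theta_i(r_{\mathrm{pa}(i)})$. By induction on $n$, every function of $r$ has a unique expansion

$$b_0+\sum_i b_i(r_1,\dots,r_{i-1})\,\varepsilon_i.\tag{4}$$

We have $\partial_\xi\pi=\pi\sum_ia_i\varepsilon_i$, where $a_i=\xi_i/(\theta_i(1-\theta_i))$ is a function of $r_{\mathrm{pa}(i)}$. Let $A$ be the span of $\pi$ and its first derivatives. It has dimension $D+1$ and lies in $\pi\mathcal P_d$. A function $\pi g$ belongs to $A$ exactly when each coefficient $b_i$ of $g$ depends only on $r_{\mathrm{pa}(i)}$.

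Given $\xi\ne0$, let $l$ be the largest index with $a_l\ne0$. Choose $j\neq l$ non-adjacent to $l$, and let $\eta$ be the direction with $\partial_\eta\pi=\pi\varepsilon_j$. Since $\pi$ is affine in the table of each node,

$$\partial_\xi\partial_\eta\pi=\pi\,\varepsilon_j\sum_{i\ne j}a_i\varepsilon_i\in\pi\mathcal P_{2d}.$$

Expand the factor multiplying $\pi$ as in (4).

- If $j<l$, then $b_l=a_l\varepsilon_j$. This depends on $r_j$, although $j\notin\mathrm{pa}(l)$.
- If $j>l$, then $b_j=\sum_{i\le l}a_i\varepsilon_i$. This depends on $r_l$, although $l\notin\mathrm{pa}(j)$.

In both cases $\partial_\xi\partial_\eta\pi\notin A$.

Now fix a state $z_0$. Give it the strategy "always hide" and radius $2d$. Give all other states the winning strategy and radius $d$. The records of $z_0$ have at least $n-2d$ stars, so Lemma 8 applies.

Every positive $t(o_z)$ is proportional to a product law, and product laws belong to the model for any $H$. Hence the spaces

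$$E_{z_0}\bigl(\pi_{\theta_{z_0}}\mathcal P_{2d}\bigr)\quad\text{and}\quad E_z\bigl(\pi_{\theta_z}\mathcal P_d\bigr),\ z\ne z_0,$$

are independent at some $\theta$, and therefore generically. This gives (R1). It also shows that a second derivative of $x_{z_0}$ lies in $\mathcal T(\theta)$ only if it lies in $E_{z_0}A$. So (R2) holds at $z_0$, which was arbitrary. ∎

### 4.4 Uniqueness for generic distributions

A *relabelling* permutes the hidden states separately for each $v$. It changes neither $P$ nor $Q$.

We use these standard facts about semialgebraic sets and maps (van den Dries, 1998):

- maps do not raise dimension, and injective maps preserve it;
- a set of positive measure contains an open box;
- a relation with nonempty fibres has a semialgebraic selection;
- a map on an open box is $C^1$ on a smaller box.

**Lemma 10.** *Suppose that a rigid mechanism exists, and let $p$ range over all positive vectors. For almost every $(p,\theta)$, the differential of $\Phi$ is injective, and every $(p',\theta')$ with $p'\ge0$, table entries in $[0,1]$ and the same image is a relabelling of $(p,\theta)$.*

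*Proof.* Let $\Omega$ be the set of parameters with $p>0$ and $\theta$ rigid. By (R1), $\Phi$ is an immersion on $\Omega$. The remaining parameters form a set of smaller dimension, and so does their image. Since $\Phi$ is locally injective on $\Omega$, only a null subset of $\Omega$ is mapped into that image.

If the lemma fails, there is therefore an open box in $\Omega$ and a $C^1$ map $(p,\theta)\mapsto(p',\theta')\in\Omega$ on it such that

$$\sum_zp_zx_z=\sum_zp'_zx'_z,\qquad x'_z=E_z\pi_{\theta'_z},\tag{5}$$

and $(p',\theta')$ is never a relabelling of $(p,\theta)$. Differentiating (5) gives $\mathcal T(\theta)\subseteq\mathcal T(\theta')$. The dimensions agree, so these spaces are equal.

*The mechanism $\theta'$ does not depend on $p$.* Fix $\theta$ and move $p$ along a line. Let $\xi$ be the velocity of $\theta'_z$. For every $\eta$, the vector $\partial_\eta x'_z$ stays in the fixed space $\mathcal T(\theta)$. So its derivative $\partial_\xi\partial_\eta x'_z$ lies in $\mathcal T(\theta)=\mathcal T(\theta')$. By (R2), $\xi=0$.

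*The components agree.* For fixed $\theta$, equation (5) now holds for an open set of $p$ with the same vectors $x'_z$. Hence the independent families $(x_z)$ and $(x'_z)$ span the same space $\Lambda$. Write

$$x'_y=\sum_z\gamma_{yz}(\theta)\,x_z,$$

with $C^1$ coefficients. Differentiate with respect to a coordinate $\alpha$ of $\theta_z$. Modulo $\Lambda$, the result says that $\gamma_{yz}\partial_\alpha x_z$ lies in the span of the $D$ first derivatives of $x'_y$.

By (R1), all the vectors $\partial_\alpha x_z$ are independent modulo $\Lambda$. Two nonzero coefficients $\gamma_{yz}$ for the same $y$ would place $2D$ independent vectors in a space of dimension at most $D$. So exactly one is nonzero. Since $x'_y$ and $x_z$ both sum to one, $x'_y=x_z$.

This vector gives mass to exactly one record without stars. Thus $y$ and $z$ have the same $v$, and $\theta'_y=\theta_z$. By linear independence, $y\mapsto z$ is a bijection and $p'_y=p_z$. We have found a relabelling, which is a contradiction. ∎

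### 4.5 Recovery for every distribution

Lemma 10 might exclude exactly the distributions that have CI relations. To avoid this, we apply it to the records in which one chosen variable is observed. Deleting the other records multiplies $p$ by a factor of the mechanism, and this makes the weights generic.

**Proposition 11.** *Let Assumptions 2 and 3 hold, and suppose that the game on $n-1$ coordinates has a winning strategy. Then for every positive $p$ and almost every mechanism, $P$ is stably recoverable. In the leaf model, so is $\theta$.*

*Proof.* *Choosing two indicators.* Number $H$ topologically. Let $b$ be the first node that is not a child of all earlier nodes. The earlier nodes form a clique $K$ with $|K|\le d$. Choose $a\in K\setminus\mathrm{pa}(b)$.

The only restriction on the law of $(R_K,R_b)$ given a state is that $R_b$ is independent of $R_{K\setminus\mathrm{pa}(b)}$ given $R_{\mathrm{pa}(b)}$. We can therefore reorient the edges within $K\cup\{b\}$ in two ways without changing the model:

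- in $H^a$, order $K$ with $a$ first, and put $b$ last;
- in $H^b$, put $b$ first, then $\mathrm{pa}(b)$, then the rest of $K$.

The node $a$ is a source of $H^a$, and $b$ is a source of $H^b$. Both graphs have the skeleton of $H$ and at most $d-1$ parents per node. The changes of parameters are diffeomorphisms between interior tables, so they preserve null sets.

*Applying Lemma 10.* Use the parameters of $H^a$ and fix a value of $V_a$. The records showing this value have masses of the form (1), for $n-1$ variables and the graph $H^a-a$. The weights are $p_z(1-\theta_{z,a})$, and the tables are the rows that apply when $r_a=0$. We call this a *slice*.

For fixed positive $p$, the map from $\theta$ to the slice parameters is affine and has full row rank. So preimages of null sets are null. By Assumption 3, no node of $H^a-a$ is adjacent to all others. Lemmas 9 and 10 therefore apply to every such slice for almost every $\theta$. The same holds for $b$.

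Put $w_z=p_z\pi_{\theta_z}$. After discarding another null set, the numbers $w_{(v,u)}(0,\dots,0)$ are distinct over $u$ for each $v$.

*Completing the table.* Let $w_z(i,j,s)$ be the marginal of $w_z$ at $R_a=i$, $R_b=j$ and $R_{K\setminus a}=s$. For the true parameters and for every competitor,

$$w_z(1,1,s)\,w_z(0,0,s)=w_z(1,0,s)\,w_z(0,1,s).\tag{6}$$

Since $p_z=\sum_{i,j,s}w_z(i,j,s)$, near the truth $p_z$ is a smooth function of the values of $w_z$ on $\{r_a=0\}\cup\{r_b=0\}$.

*Stability.* Suppose that a sequence of competitors satisfies $\|P^m-P\|>m\|Q^m-Q\|$. Then $Q^m\to Q$. Their slice parameters lie in a compact set, so they converge along a subsequence. By Lemma 10, each limit is a relabelling of the true slice parameters. The differential is injective there, so the distance to the limit is $O(\|Q^m-Q\|)$.

The relabellings obtained from $a$ and from $b$ agree, because both match the distinct numbers $w_{(v,u)}(0,\dots,0)$. Equation (6) now gives $\|P^m-P\|=O(\|Q^m-Q\|)$, a contradiction.

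In the leaf model, every $\theta_{v,i}$ is a parameter of some slice. So the same argument applies to $\theta$. ∎

*Proof of Theorem 3, except for the bound of six.* Lemma 5 and Proposition 11 show that $n^*$ exists and give part 1. Lemma 7 and Proposition 11 give the upper bounds in parts 2 and 3.

For the lower bound in part 2, apply Proposition 1(a) to a $d$-clique together with isolated nodes. In the leaf model, Proposition 1(b) and Fubini's theorem show that the conclusion fails at $n=3$, so $n^*\ge4$. Proposition 1 then gives $n^*>k\log k$ and $n^*\ge k\log(n^*+1)$. Hence $n^*\ge k\log k+k\log\log k$. ∎

## 5 Binary variables and sparse missingness graphs

### 5.1 Six binary variables

**Lemma 12.** *In the leaf model with five binary variables, generic $\theta$ is rigid.*

*Proof.* Condition (R1) says that the spaces $E_v(t(o_v)\mathcal P_1)$ are independent. Condition (R2) says that for every $v$ and every nonzero $a\in\mathbb R^5$, there is a $j$ such that $E_v\bigl(t(o_v)\,r_j\sum_{i\ne j}a_ir_i\bigr)$ lies outside their sum. These are polynomial rank conditions in $o$. It suffices to check them at one real point, which need not be positive.

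Index the coordinates by $\mathbb Z_5$ and take

$$o_{v,i}=(-1)^{v_{i-1}+v_{i-2}}.\tag{7}$$

Identify $r$ with its set $S$ of stars, and put $m_j(S)=|S\cap\{j+1,j+2\}|$. Then $t(o_v)(S)=(-1)^{v\cdot m(S)}$. For $\psi\in\{0,1\}^5$, define

$$\mathcal F_\psi=\{S:\ m_j(S)\equiv\psi_j \pmod 2\ \text{ for all }j\in S\}.$$

Take any functions $g_v$ of $S$. For each $S$, take the Fourier transform in the coordinates outside $S$. This shows that $\sum_vE_v(t(o_v)g_v)=0$ exactly when, for every $\psi$, the function $\sum_v(-1)^{\psi\cdot v}g_v$ vanishes on $\mathcal F_\psi$.

The empty set belongs to every $\mathcal F_\psi$. We also use the following members.

| Set $S$ | Values of $\psi$ on $S$ for which $S\in\mathcal F_\psi$ |
|---|---|
| $\{j\}$ | $0$ |
| $\{j,j+1\}$ or $\{j,j+2\}$ | $1,0$ |
| $\{j,j+1,j+3\}$ | $1,1,1$ |
| $\{j,j+1,j+2,j+3\}$ | $0,0,1,1$ |

For (R1), we must show that a linear function $\sum_j\gamma_jr_j$ that vanishes on $\mathcal F_\psi$ is zero. The first two rows give $\gamma_j=0$ unless $\psi_j=\psi_{j+1}=\psi_{j+2}=1$. Up to rotation, three supports of $\psi$ remain.

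- For support $\{0,1,2\}$, the set $\{3,4,0,1\}$ gives $\gamma_0=0$.
- For support $\{0,1,2,3\}$, the sets $\{2,3,0\}$ and $\{0,1,3\}$ give $\gamma_0=\gamma_1=0$.
- For full support, $\gamma_j+\gamma_{j+1}+\gamma_{j+3}=0$ for all $j$. Summing gives $\sum_j\gamma_j=0$, so $\gamma_{j+2}=-\gamma_{j+4}$ for all $j$. Since five is odd, $\gamma=0$.

For (R2), choose $i$ with $a_i\ne0$ and let $g=r_{i+1}\sum_{l\ne i+1}a_lr_l$. If $E_v(t(o_v)g)$ lay in the sum, then $g$ would agree with an affine function on each $\mathcal F_\psi$. For $\psi$ with support $\{i\}$, this would give

$$g(\{i,i+1\})-g(\{i+1\})=g(\{i,i+2\})-g(\{i+2\}).$$

The left side is $a_i$ and the right side is $0$, a contradiction. ∎

*Proof that $n^*(2,1,1)\le6$.* Let $n\ge6$ and fix a positive $p$. Choose a set $I$ of five variables and values for all the others. The records showing these values form a five-variable slice with weights $p_v\prod_{j\notin I}(1-\theta_{v,j})$.

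The map from $\theta$ to the slice parameters is a submersion. So for almost every $\theta$, Lemmas 10 and 12 apply to all such slices. The compactness argument in Proposition 11 then recovers every $\theta_{v,i}$ stably. Finally, $p_v=Q(v)/\prod_i(1-\theta_{v,i})$. This completes the proof of Theorem 3. ∎

### 5.2 Sparse missingness graphs

In a large system, the true indicators need not depend on all the variables.

**Corollary 13.** *In the leaf model, let $J$ be a set of variables known not to be self-masking, and impose only this restriction on competitors. Suppose that in the true missingness graph, each variable outside $J$ belongs to a set $I$ of at least $n^*(k,1,1)$ variables with all the edges $V_l\to R_j$, for $l,j\in I$. Then for every positive $P$ and almost all tables of that graph, $P$ is stably recoverable. Neither the graph nor the sets $I$ need be known.*

*Proof.* For $i\in J$, the odds $o_{v,i}$ do not depend on $v_i$. By (2), they equal $Q(v_{-i},*)/\sum_{v_i}Q(v)$.

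For a set $I$, fix the tables outside $I$ and the values of the variables outside $I$. The records showing these values form a leaf model on $I$ with fixed positive weights, whose total is observed. Its table entries are distinct free parameters of the true graph. By Theorem 3 and Fubini's theorem, they are stably recoverable for almost all tables.

There are finitely many such slices. So all the odds are stably recoverable, and (2) gives $P$. ∎

When $J$ contains every variable, this is the known recovery result of Mohan et al. (2013) used by Tu et al. (2018).

## 6 Discussion

**The exceptional mechanisms.** The null set in Theorem 3 contains mechanisms of practical interest. By Proposition 2(b), it contains leaf mechanisms in which values are missing completely at random. Recovery draws its information from the effect of each variable on the missingness of the others. The stability constant is not uniform over mechanisms, and we give no bound on it.

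**Dependence among indicators.** The graph $H$ and the number $M$ are real assumptions. A mechanism from a smaller model is not generic in a larger one. For example, the exchange in Proposition 2(a) turns a generic leaf model into a model with a hub that has the same $Q$ and a different $P$.

**What the thresholds measure.** The lower bounds concern recovery of an unrestricted $P$, and for $d>1$ they concern the worst graph $H$. A causal graph that is known to be sparse might be identifiable with fewer variables. Algorithm 1 solves a nonconvex problem of size exponential in $n$, and we claim only its consistency.

## 7 Conclusion

For categorical data with conditionally independent indicators, self-masking with arbitrarily many further causes is generically no obstacle to recovery once there are about $k\log k$ variables. This holds for every positive distribution, and hence yields the Markov equivalence class under faithfulness. With a known DAG among the indicators that has no hub and fewer than $d$ parents per node, the worst-case threshold is about $dk\log k$ for fixed $d$. It remains open whether the parameter count gives the exact threshold for leaf indicators, and whether recovery can be made computationally efficient.
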